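# Target-by-Target Mistake Bounds for the k-ary Winnow Algorithm with Irrelevant Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-ary winnow algorithm of Obradovic and Parberry, which is Littlestone's algorithm when $k=2$, has a mistake bound in terms of height, width and separation. We prove a converse for each individual target. A target is any non-constant positive $k$-ary weighted multilinear threshold function of $m$ inputs that vanishes at the origin, and irrelevant inputs bring the total to $n$. Fix the target and the learning parameter $\alpha$. If $\alpha$ is below an explicit critical value, we determine the worst-case number of mistakes to within a factor $1+o(1)$ as $n\to\infty$. If $\alpha$ is above that value, the number is infinite for large $n$. Once $n$ exceeds a fixed polynomial in $m+k$, the best tuning of $\alpha\in(1,4]$ gives between $3H\ln n$ and $9H\ln n$ mistakes, where $H$ is an explicit parameter of the target. For $k=2$ and every $\alpha>1$, one irrelevant input is enough to rule out a superpolynomial worst-case advantage of winnow over the perceptron.

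## 1 Introduction

Obradovic and Parberry [7] extended Littlestone's winnow algorithm [4,5] to neurons with $k$ output levels. They proved that a positive function of height $h$, width $d$ and separation $\lambda$ is learned with $O((k-1)hd^2\lambda^{-2}\log(nk))$ mistakes. They also asserted that some binary functions need exponential weights and are nevertheless learned by winnow with polynomially many mistakes. We ask how much a better analysis or a better learning parameter can achieve on any given function.

When irrelevant inputs are plentiful, the answer depends on the height and on a parameter $\sigma$, the *absolute separation*, which can always be taken to be at least $\lambda/d$. Fix a non-constant positive function that vanishes at the origin, and a learning parameter $\alpha>1$. As irrelevant inputs are added, the number of mistakes on the worst input sequence is

$$(1+o(1))\,(1+\alpha)(k-1)\log_\alpha n\cdot\inf\frac{h}{1-\alpha(1-\sigma)},$$

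provided some representation makes the denominator positive. The infimum is over such representations. With polynomially many irrelevant inputs, the best tuning of $\alpha\in(1,4]$ gives $\Theta((k-1)\inf(h/\sigma^2)\log n)$ mistakes, with absolute constants. This holds even for functions that need exponential weights. We deduce that, over a wide range of parameters, the algorithm needs all of the factors in the bound of [7] simultaneously. We also show that the binary functions described in [7] do not exist, and that no other binary function with an irrelevant input can take their place.

The closest earlier lower bounds concern special targets or whole classes. Servedio [9] used a particular threshold function to show that winnow is not an efficient PAC algorithm. Littlestone [4] and Auer and Warmuth [1] gave lower bounds for learning the class of disjunctions. Sabato et al. [8] gave sample size lower bounds for a class of sparse threshold functions under a hinge loss. Kivinen, Warmuth and Auer [3] showed that winnow beats the perceptron on disjunctions by a factor of order $n/\log n$. Our lower bounds concern the winnow algorithm only, but they apply to each target separately.

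Four sections follow. Section 2 gives the definitions and the upper bound. Section 3 constructs an adversary that works for every target. Section 4 derives the matching bounds, and Section 5 contains the comparison with the perceptron.

## 2 A Framework for Counting Mistakes

Let $k\ge2$ and $1\le K\le k-1$. Inputs take values in $\{0,\dots,K\}$ and outputs in $\mathbf Z_k=\{0,\dots,k-1\}$. The case $K=k-1$ gives the $k$-ary functions of [7], and $K=1$ gives its binary-to-$k$-ary functions.

A *positive representation* of $g:\{0,\dots,K\}^m\to\mathbf Z_k$ consists of weights $v_1,\dots,v_m\ge0$ and thresholds $t_1\le\dots\le t_{k-1}$ such that $g(x)\ge i$ iff $v\cdot x\ge t_i$. A *target* is a non-constant function $g$ that has a positive representation and satisfies $g(0)=0$. The last condition says that $t_1>0$.

As in [7], the *width* of the representation is $d=t_{k-1}/t_1$ and its *height* is

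$$h=\frac{v_1+\dots+v_m+t_{k-1}-t_1}{t_{k-1}}.$$

It has *separation* $\lambda\in(0,1]$ if $g(x)<i$ implies $v\cdot x\le(1-\lambda)t_i$.

**Definition.** A positive representation has *absolute separation* $\sigma\in(0,1]$ if $g(x)<i$ implies $v\cdot x\le t_i-\sigma t_{k-1}$. The pair $(h,\sigma)$ is *admissible* for $g$ if some positive representation of $g$ has height $h$ and absolute separation $\sigma$. Taking extrema over the admissible pairs, put

$$\sigma^*=\sup\sigma,\qquad H=K\inf\frac h{\sigma^2}.$$

Separation $\lambda$ and width $d$ imply absolute separation $\lambda/d$. For $k=2$ the two kinds of separation coincide.

The algorithm is run on $n\ge m$ inputs, of which the last $n-m$ are irrelevant. We write $g$ also for the padded function. Put $N=n+k-2$. The algorithm keeps weights $w_1,\dots,w_N$, initially all 1, and predicts with the weights $w_1,\dots,w_n$ and the thresholds

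$$\theta_i=KN-\sum_{j=i}^{k-2}w_{n+j}\qquad(1\le i\le k-1).$$

We call $w_{n+1},\dots,w_N$ the *gap weights*. Let $y(i)\in\{0,1\}^{k-2}$ have its ones in the positions $j\ge i$. The *load* of the vector $z=(x,y(i))/K$ is $w\cdot z$. Thus the prediction $p$ on input $x$ is at least $i$ iff this load is at least $N$.

If $p<g(x)$, the algorithm makes a *promotion*: it takes $i=p+1$ and multiplies each $w_l$ by $\alpha^{z_l}$. If $p>g(x)$, it makes a *demotion*: it takes $i=p$ and multiplies each $w_l$ by $\alpha^{-z_l}$. For $K=k-1$ this is Figure 7 of [7], and for $k=2$ it is Figure 6.

Let $M(g,n,\alpha)\le\infty$ be the supremum of the number of mistakes over all input sequences, with repetitions allowed.

The first $m$ coordinates and the gap coordinates form the *core*, which has $q=m+k-2$ coordinates. With $x\in\{0,\dots,K\}^m$ and $1\le i\le k-1$, define two nonempty subsets of $[0,1]^q$:

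$$A=\{(x,y(i))/K: g(x)\ge i\},\qquad B=\{(x,y(i))/K:g(x)<i\}.$$

Up to scaling, these are the true and false points of the unary slice function of [7]. For a probability vector $u\in\mathbf R^q$ and for $\rho\ge1$, let

$$a(u)=\min_{z\in A}u\cdot z,\qquad b(u)=\max_{z\in B}u\cdot z,\qquad \Gamma(\rho)=\max_u\,\bigl(a(u)-\rho\, b(u)\bigr).$$

The function $\Gamma$ is continuous, nonincreasing, and at most 1.

**Lemma 2.1** *For $\rho\ge1$ we have $\Gamma(\rho)>0$ iff $\rho(1-\sigma^*)<1$. In that case*

$$\Gamma(\rho)=\sup\frac{1-\rho(1-\sigma)}{Kh},$$

*where the supremum is over admissible pairs. Every admissible pair has $Kh\ge1$.*

**Proof:** Given a representation, let $u=(v,t_2-t_1,\dots,t_{k-1}-t_{k-2})/(ht_{k-1})$. This is a probability vector with $1\ge a(u)\ge1/(Kh)$ and $b(u)\le(1-\sigma)/(Kh)$.

Conversely, suppose $a(u)>b(u)$. The weights $u_1,\dots,u_m$ and thresholds $t_i=Ka(u)-\sum_{j\ge i}u_{m+j}$ represent $g$ with $h=1/(Ka(u))$ and $\sigma=1-b(u)/a(u)$. For this pair the displayed quotient equals $a(u)-\rho b(u)$. □

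The upper bound is obtained by Littlestone's argument [4]. We include it because its leading constant matters here. Throughout, $V=w_1+\dots+w_N$.

**Theorem 2.2** *If $g$ is a target, $\alpha>1$ and $\Gamma(\alpha)>0$, then*

$$M(g,n,\alpha)\le\frac{(1+\alpha)\log_\alpha(e^2\alpha KN)}{\Gamma(\alpha)}.$$

**Proof:** For $0\le\zeta\le1$ we have $\alpha^\zeta-1\le(\alpha-1)\zeta$ and $1-\alpha^{-\zeta}\ge(1-1/\alpha)\zeta$. Hence a promotion increases $V$ by at most $(\alpha-1)N$, and a demotion decreases it by at least $(1-1/\alpha)N$. Since $V$ starts at $N$ and stays positive, the numbers $P$ of promotions and $D$ of demotions satisfy $D\le\alpha P+\alpha/(\alpha-1)$.

A weight can increase only when it is less than $KN$, so no weight exceeds $\alpha KN$. Let $u$ attain $\Gamma(\alpha)$. Summing over the core and using $\alpha b(u)<a(u)\le1$,

$$\log_\alpha(\alpha KN)\ge\sum_l u_l\log_\alpha w_l\ge a(u)P-b(u)D\ge\Gamma(\alpha)P-\frac1{\alpha-1}.$$

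The bound on $P+D$ follows from $\alpha-1\ge\ln\alpha$ and $\Gamma(\alpha)\le1$. □

## 3 An Adversary for the k-ary Winnow Algorithm

To match Theorem 2.2, an adversary must obtain almost $\alpha$ demotions for each promotion. This requires the loads to be very close to $N$, and exponentially close when $\alpha-1$ is exponentially small. The adversary will use the irrelevant inputs to adjust the load, although each use alters their weights. It will use the relevant inputs to keep the core weights small for as long as possible.

**Theorem 3.1** *For all $\alpha_0>1$ and $\eta\in(0,1/2]$ there is a constant $c$ with the following property. Let $g$ be a target, and suppose that*

$$Q\ge m+k,\qquad n\ge Q^c,\qquad e^{-Q}\le\ln\alpha\le\ln\alpha_0.$$

*Put $\rho=\alpha^{1-\eta}$ and $G=\Gamma(\rho)+e^{-Q}$. If $G\le0$, then $M(g,n,\alpha)=\infty$. Otherwise*

$$M(g,n,\alpha)\ge(1-\eta)\frac{(1+\rho)\log_\alpha n}{G}.$$

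*Both conclusions remain true if up to $Q$ prescribed irrelevant inputs must always be zero.*

The proof occupies this section. Constants hidden by $O(\cdot)$ depend only on $\alpha_0$. We choose $s\in(0,1/10]$ sufficiently small in terms of $\alpha_0$ and $\eta$, and then $c$ sufficiently large in terms of $\alpha_0$, $\eta$ and $s$. Note that $Q\ge3$. Put

$$\varepsilon=\ln\alpha,\quad \tau=s\varepsilon,\quad J=\lceil2Q/s\rceil,\quad\delta=2^{-J},\quad L=\lceil\alpha_0\rceil,\quad\omega=2\alpha_0(\alpha_0+2).$$

Then $\delta\le\delta^s\le e^{-Q}\le\varepsilon$.

Each irrelevant input will be either 0 (*off*) or $K$ (*on*). An input that is on contributes its weight to the load, and a mistake multiplies that weight by $\alpha^{\pm1}$. The prescribed inputs stay off. The other irrelevant inputs are divided into $L+1$ *banks* and a *pool*.

For $0\le j\le J$, let $\nu_j$ be the largest integer power of $\alpha$ that is at most $2^{-j}$. For each $j$, every bank has $\lceil\omega\rceil$ inputs with *nominal weight* $\nu_j$. We have $\nu_0=1$, $\nu_{j-1}<2\alpha\nu_j\le\omega\nu_j$ and $\nu_J\le\delta$. Greedy selection therefore shows that, for each $R\in[0,\omega]$, some subset of a bank has total nominal weight in $(R-\delta,R]$. The banks contain $O(J)$ inputs, so the pool contains at least $N/2$.

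Pool inputs will be switched on lightest first for a promotion and heaviest first for a demotion. The pool weights then always take values in two consecutive powers of $\alpha$. Promotions will occur only when $V<3N$, so $V\le(\alpha_0+2)N$ at all times. It follows that no pool weight ever exceeds $\omega$.

The adversary begins by raising $V$ to at least $3N$. It repeatedly presents a fixed $x$ with $g(x)\ge1$, together with pool inputs of total weight between $N/4$ and $N/3$. During the first $8/(\alpha-1)+1$ presentations, every core weight is at most $e^8\alpha_0$. The load for $i=1$ is then less than $N$, so each presentation causes a promotion and adds at least $(\alpha-1)N/4$ to $V$. Thus $V$ reaches $3N$ within this many presentations.

Now define

$$\Phi=\sum_{l\text{ in the core}}w_l^{\,s}.$$

The adversary performs the steps $r=1,2,\dots$ of Figure 1 for as long as $\Phi\le(sN)^s$. At the start of each step, the core therefore has total weight at most $\Phi^{1/s}\le sN$. Selecting examples by such a potential is the multiplicative weights technique for playing a matrix game (see Freund and Schapire [2]).

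Steps are *coarse* until all bank weights first become nominal, and *fine* thereafter. Put $\delta_r=\omega$ for a coarse step and $\delta_r=\delta$ for a fine step. The *planned load* is the load computed with the index $i$ selected by the adversary. The algorithm may use a different index in its update.

```
procedure step(r)
  for each core coordinate l do u_l := w_l^s / Φ;
  if V < 3N
    then sign := 1;  choose z = (x, y(i))/K in A with u·z = a(u)
    else sign := -1; choose z = (x, y(i))/K in B with u·z = b(u);
  goal := N - sign * δ_r;
  set the first m inputs to x and switch the others off;
  switch on every bank input whose weight is below nominal
    (if sign = 1) or above nominal (if sign = -1);
  switch on pool inputs, lightest first (if sign = 1) or heaviest
    first (if sign = -1), stopping before the planned load exceeds goal;
  if the step is fine then
    in one bank whose weights are all nominal, switch on inputs
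    so that goal - δ < planned load <= goal;
  present the resulting input.
```

Figure 1: One Step of the Adversary.

**Lemma 3.2** *Every step can be carried out. It causes a promotion if its sign is $1$ and a demotion otherwise. Moreover:*

*(a) On the core, the vector used in the update differs from $z$ only in gap coordinates whose weights are at most $2K\delta_r$.*

*(b) For some $\kappa_r=2\delta_r/N+O(\tau)\le1/3$, the change $\Delta V$ satisfies*

$$(1-\kappa_r)(\alpha-1)N\le\Delta V\le(\alpha-1)N\quad\text{in a promotion},$$

$$(1-1/\alpha)N\le-\Delta V\le(1+\kappa_r)(1-1/\alpha)N\quad\text{in a demotion}.$$

*(c) At most $L$ consecutive steps have the same sign, and there are $O(J/\varepsilon)$ coarse steps.*

**Proof:** We use induction on $r$. By (b) for the earlier steps,

$$3N-\tfrac43(1-1/\alpha)N\le V<3N+(\alpha-1)N.\tag{1}$$

Starting in this range, two consecutive promotions bring $V$ to at least $3N$, and $\lceil\alpha\rceil$ consecutive demotions bring it below $3N$. Since $L\ge2$, at most $L$ consecutive steps have the same sign. The bank weights become nominal after $O(J/\varepsilon)$ demotions. This gives (c).

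Bank weights displaced by a fine step are restored by the next step of the opposite sign, and are not used in between. Hence at most $L$ banks are displaced at the start of a fine step, and one bank is entirely nominal. No bank weight exceeds $\alpha_0$.

The core, the banks and the prescribed inputs have total weight at most $sN+O(J)+Q\le N/5$. By (1), $V\ge5N/3$, so the pool has total weight greater than $N+\omega$. The planned load is therefore below the goal before the pool is used, and within $\omega$ of it afterwards. So the step can be carried out, and

$$\text{goal}-\delta_r<\text{planned load}\le\text{goal}.$$

Let $S$ be the weighted sum of the $n$ inputs presented. If the sign is 1, then $\theta_i-2K\delta_r<S<\theta_i$. Hence $p<i\le g(x)$, and there is a promotion with index $i'=p+1\le i$. Here $S<\theta_{i'}\le\theta_i$.

If the sign is $-1$, then $\theta_i<S\le\theta_i+K\delta_r$. Hence $p\ge i>g(x)$, and there is a demotion with index $i'=p\ge i$. Here $\theta_i\le\theta_{i'}\le S$.

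In both cases the gap weights on which $y(i)$ and $y(i')$ differ have sum $|\theta_i-\theta_{i'}|\le2K\delta_r$. This proves (a). In both cases, too, the load for index $i'$ is within $2\delta_r$ of $N$.

For $0\le\zeta\le1$ we have

$$\alpha^\zeta-1=(\alpha-1)\zeta+O(\varepsilon^2),\qquad1-\alpha^{-\zeta}=(1-1/\alpha)\zeta+O(\varepsilon^2).$$

The errors vanish for $\zeta\in\{0,1\}$, so they arise only in the core, where they contribute $O(\varepsilon^2sN)$ to $\Delta V$. Both $\alpha-1$ and $1-1/\alpha$ are at least $\varepsilon/\alpha_0$. This gives the two inequalities in (b) that involve $\kappa_r$. The other two were shown in the proof of Theorem 2.2. □

The next lemma says that there are about $\rho$ demotions or more per promotion, even when the steps are counted with slowly varying coefficients. For an interval of steps, let $\sum_+$ and $\sum_-$ denote sums over its promotions and its demotions.

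**Lemma 3.3** *Suppose that $0\le\gamma_r\le1$ and $e^{-\tau}\gamma_r\le\gamma_{r+1}\le e^\tau\gamma_r$ throughout an interval of steps. Then*

$$\textstyle\sum_-\gamma_r\ge\rho e^\tau\sum_+\gamma_r-O(1/\varepsilon).$$

**Proof:** Let $X_r$ be the value of $(V-3N)/((1-1/\alpha)N)$ before step $r$. By (1), $|X_r|=O(1)$. Summation by parts gives

$$\sum\gamma_r(X_{r+1}-X_r)\le O(1)+O(\tau)\sum\gamma_r.$$

By Lemma 3.2(b), $X_{r+1}-X_r$ is at least $\alpha(1-\kappa_r)$ in a promotion and at least $-(1+\kappa_r)$ in a demotion. In fine steps $\delta_r/N\le\varepsilon/N\le\tau$. The sum of $\delta_r/N$ over all coarse steps is $O(J/(\varepsilon N))=O(1/\varepsilon)$. Therefore

$$\textstyle\alpha\sum_+\gamma_r-\sum_-\gamma_r\le O(\tau)\bigl(\sum_+\gamma_r+\sum_-\gamma_r\bigr)+O(1/\varepsilon).$$

Rearranging, $\sum_-\gamma_r\ge(\alpha-O(\tau))\sum_+\gamma_r-O(1/\varepsilon)$. Finally, $\alpha-\rho\ge\eta\varepsilon$, $\rho e^\tau=\rho+O(\tau)$ and $\tau=s\varepsilon$. For small enough $s$, the coefficient $\alpha-O(\tau)$ is thus at least $\rho e^\tau$. □

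**Proof of Theorem 3.1:** If the adversary never stops, then $M(g,n,\alpha)=\infty$. Suppose that it stops, so that $\Phi>(sN)^s$ at the end.

Put $\Phi_0=C_0QJ$, where $C_0$ is a large constant depending only on $\alpha_0$. Before step 1 we have $\Phi\le qe^8\alpha_0\le\Phi_0$. For large $c$ we also have $e^\tau\Phi_0<(sN)^s$. Let $I$ be the longest final interval of steps that all begin with $\Phi>\Phi_0$. A step multiplies $\Phi$ by at most $e^\tau$, so $I$ is nonempty and begins with $\Phi\le e^\tau\Phi_0$. Let $I$ contain $P$ promotions and $D$ demotions.

Write $a_r$ and $b_r$ for $a(u)$ and $b(u)$ at step $r$. Let $z'$ be the core part of the vector used in the update. By Lemma 3.2(a), for $r\in I$,

$$|u\cdot z'-u\cdot z|\le\frac{k(2K\delta_r)^s}{K\Phi_0}\le\frac{2k\delta_r^s}{\Phi_0}=:E_r.$$

The update multiplies $\Phi$ by $\sum_lu_le^{\pm\tau z'_l}$. By convexity, this factor is at most $1+(e^\tau-1)u\cdot z'$ in a promotion and at most $1-(1-e^{-\tau})u\cdot z'$ in a demotion. Taking logarithms and summing over $I$,

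$$s\ln(sN)-\ln\Phi_0-\tau\le(e^\tau-1)\Bigl(\textstyle\sum_+a_r-e^{-\tau}\sum_-b_r+\sum_IE_r\Bigr).\tag{2}$$

In one step each $u_l$ changes by a factor between $e^{-\tau}$ and $e^\tau$. Hence Lemma 3.3 applies with $\gamma_r=b_r$. Since $a_r\le\Gamma(\rho)+\rho b_r$, we obtain

$$\textstyle\sum_+a_r-e^{-\tau}\sum_-b_r\le\Gamma(\rho)P+O(1/\varepsilon).$$

The coarse steps contribute $O(kJ/(\varepsilon\Phi_0))=O(1/\varepsilon)$ to $\sum_IE_r$. By Lemma 3.2(c), $I$ has at most $(L+1)(P+1)$ steps. Since $\delta^s\le e^{-Q}$ and $C_0$ is large, the fine steps contribute at most $e^{-Q}(P+1)$. Substituting in (2),

$$(e^\tau-1)GP\ge s\ln N-O(\ln(Q/s))\ge(1-\eta/3)\,s\ln n$$

for large $c$. In particular, the adversary can stop only if $G>0$.

For small $s$ we have $e^\tau-1\le\tau/(1-\eta/3)$, and so

$$P\ge(1-\eta/3)^2\,\frac{\log_\alpha n}{G}.$$

Lemma 3.3 with $\gamma_r=1$ gives $D\ge\rho P-O(1/\varepsilon)$. Since $G\le2$, we have $P\ge(\ln n)/(3\varepsilon)$. For large $c$ it follows that $P+D\ge(1-\eta/3)(1+\rho)P$. The theorem follows from $(1-\eta/3)^3\ge1-\eta$. □

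## 4 A Tight Mistake Bound

We first fix the target and the learning parameter. The critical value of $\alpha$ is $1/(1-\sigma^*)$, understood as $\infty$ when $\sigma^*=1$.

**Theorem 4.1** *Fix a target $g$ and $\alpha>1$.*

*(a) If $\alpha(1-\sigma^*)<1$, then as $n\to\infty$,*

$$M(g,n,\alpha)=(1+o(1))\,(1+\alpha)K\log_\alpha n\cdot\inf\frac h{1-\alpha(1-\sigma)},$$

*where the infimum is over admissible pairs with $\alpha(1-\sigma)<1$.*

*(b) If $\alpha(1-\sigma^*)>1$, then $M(g,n,\alpha)=\infty$ for all sufficiently large $n$.*

**Proof:** By Lemma 2.1, part (a) says that $M/\log_\alpha n\to(1+\alpha)/\Gamma(\alpha)$. Theorem 2.2 gives the upper bound. For fixed $\eta$ and large fixed $Q$, Theorem 3.1 with $\alpha_0=\alpha$ gives

$$\liminf_{n\to\infty}\frac M{\log_\alpha n}\ge\frac{(1-\eta)(1+\alpha^{1-\eta})}{\Gamma(\alpha^{1-\eta})+e^{-Q}}.$$

Let $Q\to\infty$ and $\eta\to0$.

For (b), call input $j$ *decisive* if $x_j\ge1$ implies $g(x)=k-1$. Let $g'$ be obtained from $g$ by fixing the decisive inputs at zero. If $g'$ were identically zero, then $g$ would be $k-1$ times a disjunction and $\sigma^*$ would be 1. So $g'$ is a target. Any positive representation of $g'$ extends to $g$ with the same absolute separation, by giving weight $t_{k-1}$ to the decisive inputs. Thus $\sigma^*(g')\le\sigma^*(g)$.

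Put $\rho_0=1/(1-\sigma^*(g))$, and choose $\eta\le1/2$ with $\rho=\alpha^{1-\eta}>\rho_0$. From now on $B$, $b$, $q$ and $\Gamma$ refer to $g'$. Lemma 2.1 gives $\Gamma(\rho_0)\le0$.

Every core coordinate is at least $1/K$ in some member of $B$. For an input this holds because it is not decisive, and for a gap coordinate because $(0,y(1))/K\in B$. Hence $b(u)\ge1/(Kq)$ for every $u$, and

$$\Gamma(\rho)\le-(\rho-\rho_0)/(Kq)<0.$$

Apply Theorem 3.1 to $g'$ with $Q$ large enough that $G\le0$, keeping the decisive inputs at zero. □

For a disjunction of $\ell$ variables, part (a) gives $(1+o(1))(1+\alpha)\ell\log_\alpha n$, the leading term of Littlestone's upper bound. The next theorem is uniform in the target and allows $\alpha$ to depend on both $g$ and $n$.

**Theorem 4.2** *There is an absolute constant $c$ such that, for every target $g$ and every $n\ge(m+k)^c$,*

$$3H\ln n\le\inf_{1<\alpha\le4}M(g,n,\alpha)\le9H\ln n.$$

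**Proof:** For the upper bound, take an admissible pair with $Kh/\sigma^2\le1.01H$ and let $\alpha=2/(2-\sigma)\le2$. Then $\ln\alpha\ge\sigma/2$ and

$$\frac{1+\alpha}{1-\alpha(1-\sigma)}=\frac{4-\sigma}\sigma.$$

Lemma 2.1 and Theorem 2.2 give $M\le8.08H\ln(2e^2KN)\le9H\ln n$ for large $c$.

For the lower bound we first show that, for $\rho>1$ and $0<\sigma\le1$,

$$\frac{(1-\rho(1-\sigma))\ln\rho}{1+\rho}\le\frac{\sigma^2}{3.5}.\tag{3}$$

For $\sigma=1$ this follows from $\ln\rho\le\rho/3.5+\ln3.5-1\le(1+\rho)/3.5$. In general we may assume that the left side is positive, so that $1-1/\rho=\sigma\xi$ with $0<\xi<1$. By convexity, $-\ln(1-\sigma\xi)\le-\sigma\ln(1-\xi)$. With $R=1/(1-\xi)$, the left side of (3) is therefore

$$\frac{\sigma(1-\xi)}{2-\sigma\xi}\ln\frac1{1-\sigma\xi}\le\sigma^2\frac{\ln R}{1+R}\le\frac{\sigma^2}{3.5}.$$

Next we bound $H$. Consider the linear system

$$u\ge0,\quad t\ge0,\quad Ku\cdot z\ge t\ \ (z\in A),\quad Ku\cdot z\le t-1\ \ (z\in B).$$

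It is feasible, and its coefficients are integers of absolute value at most $K$. By Cramer's rule it has a solution whose entries are at most $(q+1)!\,K^{q+1}$. This solution gives the admissible pair $h=\sum_lu_l/t$, $\sigma=1/t$. Hence $0\le\ln H=O((m+k)^2)$.

Take $\alpha_0=4$, $\eta=1/20$ and $Q=m+k+\ln(100H)$. For a large absolute constant $c$, the condition on $n$ in Theorem 3.1 is satisfied. Suppose $\ln\alpha\ge e^{-Q}$. By Lemma 2.1 and (3),

$$\frac{G\ln\rho}{1+\rho}\le\frac{1/H+e^{-Q}}{3.5}\le\frac{1.01}{3.5H}.$$

Since $\ln\rho=(1-\eta)\ln\alpha$, Theorem 3.1 gives

$$M\ge(0.95)^2(3.5/1.01)H\ln n\ge3H\ln n.$$

Finally, suppose $\ln\alpha<e^{-Q}$. Repeatedly present one $x$ with $g(x)\ge1$ and with all irrelevant inputs zero. The prediction is 0 while the total core weight is below $N$. This forces at least $\log_\alpha(N/q)\ge100H\ln(N/q)\ge3H\ln n$ mistakes. □

The following example shows that the bounds in Theorem 4.6 of [7] (where $K=k-1$) and Theorem 4.9 of [7] (where $K=1$) are tight for this algorithm, up to a constant factor.

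**Corollary 4.3** *Let $k\ge3$. Let $h\ge3$, $d\ge2$ and $1/\lambda\ge4$ be integers with $d/\lambda\ge4K$. There is a target of $m\le h+d/\lambda$ inputs, having a positive representation of separation $\lambda$, width $d$ and height at most $h$, such that*

$$M(g,n,\alpha)\ge\frac{Khd^2}{4\lambda^2}\ln n$$

*for all $1<\alpha\le4$ and $n\ge(m+k)^c$, with $c$ as in Theorem 4.2.*

**Proof:** Put $r=1/\lambda$ and $\ell=\lceil rd/(2K)\rceil$, so that $r\le rd/2\le\ell K\le3rd/4$. Take $\ell$ light inputs of weight 1 and $h-2$ heavy inputs of weight $rd$. Let $t_1=\dots=t_{k-2}=r$ and $t_{k-1}=rd$. This representation has the stated parameters.

Consider any positive representation of the same function, scaled so that its largest threshold is 1. Each heavy input has weight at least 1, so the height is at least $h-2\ge h/3$. The light inputs cannot reach the largest threshold, so some light input $j$ has weight less than $1/(\ell K)\le2/(rd)$.

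Set the heavy inputs to zero and the light inputs to values with sum $r$ and $x_j\ge1$. Decreasing $x_j$ by one changes the output from $k-2$ to 0. Thus $\sigma\le2/(rd)$ and $H\ge Khr^2d^2/12$. Apply Theorem 4.2. □

On other targets, $\sigma$ can be much larger than $\lambda/d$. For the identity function on $\mathbf Z_k$, every representation has $\lambda\le1/(k-1)$, $d\ge k-2$ and $h\ge1$, so the bound of [7] is $\Omega(k^5\log n)$. The representation $v_1=1$, $t_i=i$ has $h=1$ and $\sigma=1/(k-1)$. For $n$ as in Theorem 4.2, a suitable $\alpha$ therefore gives $O(k^3\log n)$ mistakes.

## 5 A Comparison with the Perceptron

In this section $k=2$, so $K=1$ and $\sigma=\lambda$.

Following Theorem 4.3 of [7], it is asserted that some functions of exponential weight have polynomial height and inverse-polynomial separation. A standard rounding argument shows that there are none. Given a positive representation $(v_1,\dots,v_n,t)$ of height $h$ and separation $\lambda$, use the weights $\lceil(n+1)v_i/(\lambda t)\rceil$ and the threshold $\lceil(n+1)/\lambda\rceil$. True points still reach the threshold, and false points have weighted sum at most $(n+1)/\lambda-1$. These integer weights sum to at most $(n+1)h/\lambda+n$.

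This leaves open whether winnow learns some functions far faster than its mistake bound suggests. We now exclude that possibility when there are irrelevant inputs.

Let $M_{\rm P}(g,n)$ be the worst-case number of mistakes of the perceptron algorithm that learns both weights and threshold (Figure 4 of [7] with $k=2$). We use Novikoff's theorem [6]: if the examples have norm at most $R$, and their inner products with a vector $v$ have the correct signs and absolute value at least $\gamma$, then the perceptron started at zero makes at most $R^2\|v\|^2/\gamma^2$ mistakes.

Scale a representation so that $t=1$, and replace every weight greater than 1 by 1. This preserves the function and the separation, and does not increase the height. On the examples $(x,-1)$, the vector $(v,1-\lambda/2)$ has $\gamma=\lambda/2$ and squared norm at most $h+1\le2h$. The truncated representation also has height at most $n$. Hence

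$$M_{\rm P}(g,n)\le8(n+1)H,\qquad H\le n/(\sigma^*)^2.\tag{4}$$

**Corollary 5.1** *Let $g$ be a binary target, $1<\alpha\le4$ and $n\ge(m+2)^c$, with $c$ as in Theorem 4.2. Then*

$$M_{\rm P}(g,n)\le\frac{8(n+1)}{3\ln n}\,M(g,n,\alpha).$$

**Proof:** Combine (4) with Theorem 4.2. □

Under these conditions, the advantage of order $n/\log n$ found for disjunctions in [3] is the largest that winnow has on any target. A polynomial relation holds with just one irrelevant input and no upper limit on $\alpha$.

**Theorem 5.2** *Let $g$ be a binary target, $n\ge m+1$ and $\alpha>1$. If $1-1/\alpha\ge2n^2\sigma^*$, then $M(g,n,\alpha)=\infty$. In all cases,*

$$M(g,n,\alpha)\ge\frac1{4n^3\sigma^*}\qquad\text{and}\qquad M_{\rm P}(g,n)\le256\,n^8M(g,n,\alpha)^2.$$

**Proof:** Divide the weights by $n$, so that they start at $1/n$ and the threshold is 1. Here $A$ and $B$ are the true and false points in $\{0,1\}^m$, and inner products are over the first $m$ coordinates. All irrelevant inputs other than $x_n$ will be zero.

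Put $\xi=(1-1/\alpha)/(2n)$, and suppose that $\xi\ge n\sigma^*$. By Lemma 2.1, $\Gamma(1/(1-\sigma^*))\le0$. The minimax theorem gives points $\bar x$ and $\bar y$ in the convex hulls of $A$ and $B$, respectively, with

$$(1-\sigma^*)\bar x\le\bar y\quad\text{in every coordinate}.\tag{5}$$

By Carathéodory's theorem, $\bar y$ is a convex combination of at most $m+1\le n$ false points. Fix one of them, $y^*$, whose coefficient is at least $1/n$.

The adversary proceeds in rounds, each of which begins with $w_n\ge\xi$. This holds initially. If some input with all irrelevant inputs zero is misclassified, the round consists of presenting it.

Otherwise $w\cdot\bar y\ge1-\sigma^*$ by (5), and $w\cdot y<1$ for every $y\in B$. It follows that $w\cdot y^*\ge1-n\sigma^*\ge1-\xi$. Presenting $y^*$ with $x_n=1$ therefore causes a demotion.

Let $w'$ be the new weights. Since $w'\cdot y^*<1/\alpha$, we have $w'\cdot\bar y\le1-2\xi$. By (5), some $x\in A$ satisfies

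$$w'\cdot x\le\frac{1-2\xi}{1-\sigma^*}\le1-\xi.$$

If $w'_n\ge\xi$, the round ends. If not, presenting $x$ with $x_n=1$ causes a promotion, which restores $w_n$ to its value at the start of the round. Every round contains a mistake, so $M=\infty$.

For the first inequality, repeatedly present one true point with $x_n=0$. Its weighted sum starts at no more than $1-1/n$, so

$$M\ge\max\{1,\ 1/(n\ln\alpha)\}.$$

If $2n^2\sigma^*>1/2$, the bound $M\ge1$ suffices. Otherwise either $M=\infty$ or $1-1/\alpha<2n^2\sigma^*\le1/2$. In the latter case $\ln\alpha\le2(1-1/\alpha)<4n^2\sigma^*$, which gives the first inequality. The second follows from it and (4). □

## 6 Conclusion

With polynomially many irrelevant inputs and the best tuning of $\alpha\in(1,4]$, height and absolute separation determine the worst-case number of mistakes of the $k$-ary winnow algorithm on every target, to within a factor of three. For a fixed target and a fixed $\alpha$ below the critical value, they also determine the leading constant as $n\to\infty$. For binary targets with at least one irrelevant input, a polynomial mistake bound for winnow implies one for the perceptron.

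We have not determined the number of mistakes at the critical value itself. We also do not know whether winnow can have a superpolynomial worst-case advantage over the perceptron on a function that depends on all of its inputs.
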